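# Federated Learning with Bursty Packet Losses: Near-Optimal Acceleration without Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many communication rounds Federated Learning (FL) needs when packet losses are correlated over time. We consider $K$ equally weighted clients with exact gradients and smooth, strongly convex objectives of condition number $\kappa$. Each client's loss process is stationary and independent of the others. It may be unknown, periodic, or non-ergodic, and we assume no mixing. If outages are shorter than a known $\tau$, our algorithm, `XFIT-PL`, reaches accuracy $\varepsilon$ with high probability in $\tilde O\big((\sqrt\kappa+\tau+\tau\sqrt{\kappa/K})\log(1/\varepsilon)\big)$ rounds, against $O(\tau\sqrt\kappa\log(1/\varepsilon))$ for retransmission. The hidden factors are polylogarithmic in the dimension, $\kappa$, $\log(1/\varepsilon)$, and the inverse failure probability. The number of vectors per message is subpolynomial in the same quantities. For high accuracy, large dimension, and $K\gtrsim\log\tau$, we prove a matching lower bound, up to logarithms, on every such channel whose typical outage is comparable to $\tau$. On these channels the outage length determines the round complexity, and the memory of the channel does not. We also prove that the dependence on the dimension cannot be removed.**

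***Index Terms*—Federated Learning, Packet Loss, Fading, Round Complexity.**

## I. Introduction

In Federated Learning (FL), a server trains a model by exchanging messages with clients that keep their data locally. On a wireless network some of these exchanges fail. Rodio et al. [1] showed that training can still reach the optimal model without retransmissions, provided that the received updates are weighted by the inverse success probabilities. Their analysis needs losses that are independent across clients and across rounds. They left open what happens under fading and interference.

Independence across rounds is a strong requirement. A shadowed device stays unreachable for many rounds. A duty-cycled sensor, or a terminal served by a satellite, may reappear periodically, so that one observation reveals its whole future. The current model is then correlated with the set of clients that will answer next, and the usual weighted average is no longer conditionally unbiased.

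Previous work handles this dependence in two ways. The first assumes a Markov chain and pays for its mixing time [2]–[4]. The second allows non-stationary or arbitrary participation [5]–[8]. It can recover exact linear convergence [6], but a guarantee that holds for every loss pattern cannot improve on retransmission in the worst case (Section IV). Accelerated variance-reduced methods [9], [10] are much faster than retransmission, but they need a fresh random set of clients in each round.

We ask *whether the fast rate really needs fresh randomness from the channel*. We show that it does not. Independence between clients can replace independence between rounds, even if the channel is drawn once and then repeats forever.

Our contributions are the following.

- We propose `XFIT-PL`, which combines random back-off, cross-fitting, and Gaussian masking. About the channel, it needs only an outage bound and a partition of the clients into independent cells. It uses no loss probabilities.
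- For smooth, strongly convex objectives with exact gradients, and any stationary losses that are independent across cells, we prove the rate of memoryless channels up to logarithmic factors (Theorem 1). Dependence over time and within a cell is unrestricted. The price is a subpolynomial number of vectors per message.
- For independent, equally weighted clients and high accuracy, we prove a lower bound for all randomized algorithms with a finite gradient budget, in sufficiently large dimension (Theorem 2). It matches Theorem 1, up to logarithms, on each channel whose outages have a single time scale (Corollary 1). In exponential dimension, the advantage over retransmission can disappear (Theorem 3).

## II. Problem Description and Background

A server and clients $\mathcal K=\{1,\dots,K\}$ solve

$$\min_{w\in\mathbb R^n}\Big[F(w):=\sum_{k\in\mathcal K}\alpha_kF_k(w)\Big],\tag{1}$$

where $\alpha_k>0$ and $\sum_k\alpha_k=1$. Client $k$ can evaluate $F_k$ and $\nabla F_k$ exactly. We write $w^*$ for the minimizer and call $\hat w$ *$\varepsilon$-accurate* if $\|\hat w-w^*\|^2\le\varepsilon\|w^*\|^2$.

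As in [1], an indicator $\xi_t^k$ describes the exchange with client $k$ in round $t$. If $\xi_t^k=1$, the client receives the server's message, computes, and delivers its reply in that round. Otherwise nothing is delivered. The server sees who replied. The losses do not depend on the objectives or on the algorithm.

An *outage of length $\tau$* is a run of $\tau$ consecutive losses at one client. Let $\mathcal O(\tau,T)$ be the event that some client has such an outage during the first $T$ rounds.

Two benchmarks are relevant. With automatic repeat request (ARQ), the server repeats each query for $\tau$ rounds and runs Nesterov's method [11]. Outside $\mathcal O(\tau,T)$, this takes $O(\tau\sqrt\kappa\log(\kappa/\varepsilon))$ rounds, where $\kappa$ is the condition number. If instead the weights are equal and all exchanges succeed independently with probability $1/\tau$, the analysis of L-Katyusha [10] gives

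$$\tilde O\Big(\big(\sqrt\kappa+\tau+\tau\sqrt{\kappa/K}\big)\log(1/\varepsilon)\Big)\tag{2}$$

rounds. The gain over ARQ is of order $\min\{\tau,\sqrt K,\sqrt\kappa\}$.

The hardest example to keep in mind is the *periodic channel*. Each client draws one independent uniform phase and is reachable exactly in the rounds congruent to that phase modulo $\tau$. After $\tau$ rounds, no randomness is left.

Two earlier results on reusing randomness are closest to ours. Shamir [12] analyzed a variance-reduced method under a single random permutation, for least squares with a condition number below the number of samples. Jin et al. [13] reused a list of independent samples across the subproblems of an accelerated method, by adding noise to each accurate solution. A similar device appears in derandomization [14].

We borrow that masking step. It requires each subproblem to be solved very accurately. The main difficulty is to do so for general convex objectives when a client's channel supplies only one random arrival time.

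## III. Proposed Algorithm and Its Analysis

The clients are partitioned into *cells* $C$, for example groups of devices that interfere with each other. Cells may be single clients. We write

$$\alpha_C=\sum_{k\in C}\alpha_k,\qquad F_C=\sum_{k\in C}\alpha_kF_k,\qquad a=\max_C\alpha_C.$$

The outer loop is an accelerated proximal point method [15]. It repeatedly approximates

$$p(y):=\arg\min_x\ F(x)+\tfrac\lambda2\|x-y\|^2 .$$

Each approximation takes $P$ *passes* of $2M$ rounds. Three ideas make this work.

*Random back-off.* Each cell gets one representative, one pass, and one uniformly random starting round. The representative is used at its first successful exchange from that round on. By stationarity, its arrival time is uniform over the second half of the pass, whatever its channel is.

*Cross-fitting.* Once a cell has been used, the iterates depend on its channel. We then have no good bound on its loss at those iterates, yet the next pass needs an accurate reference gradient for it. We therefore keep one iterate for each subset of passes. A used cell takes its reference gradient from an iterate that omitted its pass. The idea of evaluating data on a fit that excludes them comes from statistics [16]. Here it is applied recursively.

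*Masking.* The server adds Gaussian noise to each approximation of $p(y)$. The noise hides the remaining error, so the next subproblem is almost independent of the channel and all cells can be used again.

Given an accuracy $\varepsilon$, a failure probability $\delta$, and an integer $r$ with $1\le r\le\ell$, we set

$$Z=\frac{n\kappa\ln(1/\varepsilon)}{\delta},\qquad \ell=\log_2Z,\qquad P=\Big\lceil\frac{26\ell}r\Big\rceil,\qquad M=(r+5)\tau,$$

$$\beta=\frac1\tau,\qquad \eta=\frac1{2P},\qquad \nu=\frac\eta M,\qquad \lambda=\mu+\frac{4L}{\tau^2}+2^{r+9}(r+5)PaL,\tag{3}$$

$$\theta=\sqrt{\frac{\mu}{\mu+\lambda}},\qquad J=\Big\lceil\frac2\theta\ln\frac{4\kappa^2}{\theta^2\varepsilon\delta}\Big\rceil .$$

Here $L$ and $\mu$ are the constants of Assumption 1 below.

---

**Algorithm 1:** `SOLVE`$(y)$

1. For each cell $C$, independently draw a representative $k(C)$, equal to $k\in C$ with probability $\alpha_k/\alpha_C$. Also draw a uniform pass in $\{1,\dots,P\}$ and a uniform starting round among the $2M$ rounds of that pass.
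2. Say that $C$ *arrives at step $t$ of pass $g$*, for $1\le t\le M$, if $g$ is its pass and the first success of $k(C)$ from its starting round on is round $M+t$ of that pass. Let $\mathcal S_{g,t}$ be the set of these cells, and $\mathcal S_g=\bigcup_t\mathcal S_{g,t}$. For a set of passes $U$, let $\mathcal R_U$ be the set of cells outside $\bigcup_{i\in U}\mathcal S_i$.
3. Set $u_\emptyset=z_\emptyset=y$.
4. **For** $g=1,\dots,P$:

   a. In the first $M$ rounds, collect by ARQ the gradients of all clients at all points $u_V$, $V\subseteq\{1,\dots,g-1\}$.

   b. In the last $M$ rounds, do the following **in parallel for every** $V\subseteq\{1,\dots,g-1\}$. Set $q_0=u_V$ and $\rho_0=1-|V|\eta$. For $i\in V$, set $q_i=u_{V\setminus\{i\}}$ and $\rho_i=\eta$. Compute
   $$\bar G=\sum_{i\in V}\sum_{C\in\mathcal S_i}\nabla F_C(q_i)+\sum_{C\in\mathcal R_V}\nabla F_C(q_0).$$
   Starting from $(u_0,z_0)=(u_V,z_V)$, for $t=1,\dots,M$ compute
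   $$x_t=(1-\beta)u_{t-1}+\beta z_{t-1},$$
   $$G_t=\bar G+\frac1\nu\sum_{C\in\mathcal S_{g,t}}\alpha_C\Big[\nabla F_{k(C)}(x_t)-\sum_{i\in V\cup\{0\}}\rho_i\nabla F_{k(C)}(q_i)\Big],$$
   $$z_t=\frac{z_{t-1}+\beta y-\beta G_t/\lambda}{1+\beta},\qquad u_t=(1-\beta)u_{t-1}+\beta z_t .$$
   Store $(u_{V\cup\{g\}},z_{V\cup\{g\}})=(u_M,z_M)$.
5. **Return** $z_{\{1,\dots,P\}}$.

---

**Algorithm 2:** `XFIT-PL`

1. If $\lambda>L$, run Nesterov's method with ARQ and stop.
2. Collect $\nabla F(0)$ in $\tau$ rounds. Set $R=\|\nabla F(0)\|/\mu$ and $w_0=v_0=0$. If $R=0$, return $0$.
3. **For** $j=0,\dots,J-1$, with $\sigma_j^2=\theta(1-\theta/2)^jR^2/(2n)$, compute
$$y_j=\frac{w_j+\theta v_j}{1+\theta},\qquad w_{j+1}=\texttt{SOLVE}(y_j)+\mathcal N(0,\sigma_j^2I),\qquad v_{j+1}=w_j+\frac{w_{j+1}-w_j}{\theta}.$$
4. **Return** $w_J$.

---

If an ARQ phase fails, the algorithm returns an arbitrary point. Clients keep no state: they return gradients at the points they receive. The inner iteration is an accelerated minibatch method [17] with control variates in the style of SVRG [18].

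### A. Convergence Analysis

**Assumption 1.** *Every $F_k$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 2.** *For each client $k$, the process $(\xi^k_t)_{t\ge1}$ is stationary.*

**Assumption 3.** *The loss processes of different cells are mutually independent.*

The clients may have different laws. Nothing is assumed about the decay of correlations, or about the joint law inside a cell.

**Theorem 1** (Acceleration without mixing)**.** *Let Assumptions 1–3 hold, and let $\varepsilon,\delta\in(0,1/4]$. For any integers $\tau\ge1$ and $1\le r\le\ell$, `XFIT-PL` uses*

$$T=O\Big(\ell\,\Big(\sqrt\kappa+\tau+\tau\sqrt{2^r\ell\,a\kappa}\Big)\log\frac{\kappa}{\varepsilon\delta}\Big)\tag{4}$$

*rounds, with an absolute implied constant. Each message contains at most $Z^{26/r}$ vectors of $\mathbb R^n$. The output is $\varepsilon$-accurate with probability at least $1-\delta-\Pr[\mathcal O(\tau,T)]$.*

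The proof is in Appendix A.

### B. Discussion

*a) Recovering the memoryless rate:* For independent, equally weighted clients, $a=1/K$. The choice $r=\lceil\log_2\ell\rceil$ then gives (2), with $Z^{O(1/\log\log Z)}$ vectors per message. In particular, outages of length up to $\min\{\sqrt K,\sqrt\kappa\}$ cost only logarithmic factors relative to a lossless network. This includes the periodic channel.

*b) Fading and interference:* The temporal law enters only through the outage probability, which satisfies

$$\Pr[\mathcal O(\tau,T)]\le KT\max_k\Pr[\xi^k_1=\dots=\xi^k_\tau=0].\tag{5}$$

Interference enters only through the weight $a$ of the largest cell. With a single cell, (4) reduces to the ARQ rate up to logarithms.

*c) The cost per round:* Cross-fitting makes messages longer than those of `UPGA-PL` [1], which carry one vector. The parameter $r$ trades rounds against message length. Our constants are large, and Theorem 1 should be read as a statement about round complexity. It also uses exact gradients, whereas [1] allows stochastic ones.

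## IV. Lower Bounds

We now allow any randomized algorithm, with arbitrary messages, client memory, and local steps. The algorithm may know the loss law. Its only restriction is a budget of $Q$ function and gradient evaluations in total, where $Q$ is arbitrary. It *succeeds* if, on every instance satisfying Assumption 1, its output is $\varepsilon$-accurate with probability at least $3/4$.

In this section $\alpha_k=1/K$, $K$ is even, and $\kappa\ge2$. The constants $c_1,c_2>0$ are absolute. Proofs are in Appendix B.

**Theorem 2** (The cost of outages)**.** *Let the clients' loss processes be independent. Suppose that each client loses any given $\tau_0$ consecutive rounds with probability at least $\pi$, and that $\pi K\ge16\ln(2\tau_0)$. Let $\varepsilon\le(\kappa K)^{-c_2/\pi}$. For every $Q\ge 1$ there is a dimension $n=O(Q\kappa\ln^2(1/\varepsilon))$ in which every successful algorithm needs*

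$$T\ge c_1\Big(\sqrt\kappa+\frac{\pi\tau_0}{\ln K}+\pi\tau_0\sqrt{\frac\kappa K}\Big)\ln\frac1\varepsilon\tag{6}$$

*rounds.*

The hard instances are chains, as in the classical distributed and finite-sum lower bounds [19], [20]. For $r\ge52$, `XFIT-PL` makes at most $KT\sqrt Z$ evaluations, which is sublinear in $n$. It therefore fits the budget of Theorem 2 in a dimension polynomial in $K,\kappa,\tau_0$, and $\ln(1/\varepsilon)$.

**Corollary 1.** *In the setting of Theorem 2, let $\pi$ be a constant and let the processes be stationary. Suppose that each client loses $s$ given consecutive rounds with probability at most $Be^{-s/(B\tau_0)}$, for a constant $B$ and all $s$. Then the optimal number of rounds is*

$$\tilde\Theta\Big(\big(\sqrt\kappa+\tau_0+\tau_0\sqrt{\kappa/K}\big)\log(1/\varepsilon)\Big).$$

*The upper bound holds in every dimension, and the lower bound holds in the dimension of Theorem 2. The hidden factors are polylogarithmic in $n,K,\kappa,\tau_0$, and $\ln(1/\varepsilon)$.*

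Indeed, by (5) we can apply Theorem 1 with $\delta=1/8$ and $\tau=O(\tau_0\log(K\tau_0Z))$. Three examples are:

- memoryless losses of probability $p\ge1/2$, with $\tau_0=\lfloor1/(1-p)\rfloor$;
- stationary two-state Markov (Gilbert–Elliott) channels with loss probability at least $1/2$ and recovery probability $\varrho\le1/2$, with $\tau_0=\lfloor1/\varrho\rfloor$;
- the periodic channel of period $2\tau_0$.

For equal $\tau_0$, these channels have the same complexity up to logarithms. The bounds do not match when long outages are rare, that is, when $\pi$ is small.

The dimension in (4) comes from the masking noise. Some dependence on it is necessary.

**Theorem 3** (The role of the dimension)**.** *Consider the periodic channel with an even period $\tau$ and $K\ge24$ clients. Let $\varepsilon\le(2^K\kappa)^{-c_2}$. For every $Q\ge 1$ there is a dimension $n=O(Q4^K\kappa\ln^2(1/\varepsilon))$ in which every successful algorithm needs $T\ge c_1\tau\sqrt\kappa\ln(1/\varepsilon)$ rounds.*

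Take $K=\kappa=\tau^2$ and $\ln(1/\varepsilon)$ of order $K$. This bound then exceeds (2) by a factor of order $\sqrt K$, so (2) cannot hold with dimension-free logarithms.

The same proof shows that neither Assumption 2 nor Assumption 3 can simply be dropped. Let one fixed half of the clients be reachable at the multiples of $\tau$, and the other half $\tau/2$ rounds later. A single chain then forces $\Omega(\tau\sqrt\kappa\log(1/\varepsilon))$ rounds for small $\varepsilon$. This pattern is independent across clients but not stationary. After a common uniform shift, it is stationary but not independent.

## V. Conclusions

We studied smooth, strongly convex FL with exact gradients over stationary lossy channels that are independent across cells. With messages of subpolynomially many vectors, the accelerated rate of memoryless channels is achievable up to logarithms, without mixing and without knowing the loss probabilities. Under the conditions of Corollary 1, this rate is optimal for each individual channel.

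Several questions remain. Can a constant number of vectors per message suffice? What is the exact complexity when outages have heavy tails, or when their time scales differ widely across clients? Can the method also attain the optimal statistical term with stochastic gradients?

## Appendix

### A. Proof of Theorem 1

We first remove long outages from the analysis. Define the truncated waiting time

$$W_k(t)=\min\big(\{\tau-1\}\cup\{s\ge0:\xi^k_{t+s}=1\}\big).$$

In the *truncated execution*, every ARQ phase succeeds, and a representative $k$ with starting round $t$ has its first success at round $t+W_k(t)$. Outside $\mathcal O(\tau,T)$, this coincides with the real execution. It thus suffices to bound the failure probability of the truncated execution by $\delta$.

Consider one call of `SOLVE`. Give cell $C$ the *label* $(k,g,t)$ if $k(C)=k$ and $C\in\mathcal S_{g,t}$. Give it the empty label if it never arrives.

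**Lemma 1.** *The labels of different cells are independent. Cell $C$ has label $(k,g,t)$ with probability $\nu\alpha_k/\alpha_C$, for every $k\in C$, $g\le P$, and $t\le M$.*

*Proof.* Independence follows from Assumption 3. Fix the representative and the pass. By stationarity, $W_k(\cdot)$ has the same law at all times; let $W_k$ have this law. Since $M\ge\tau$, each round $M+t-s$ with $0\le s<\tau$ is a possible starting round. The probability of arriving at step $t$ is therefore

$$\sum_{s=0}^{\tau-1}\frac1{2M}\Pr[W_k=s]=\frac1{2M}.$$

Multiplying by $\alpha_k/(\alpha_CP)$ gives the claim. □

For the next two lemmas, fix a deterministic $y$ and put $x^*=p(y)$, so that $\nabla F(x^*)=-\lambda(x^*-y)$. Define

$$D_k(x)=F_k(x)-F_k(x^*)-\langle\nabla F_k(x^*),x-x^*\rangle,\qquad D_C=\sum_{k\in C}\alpha_kD_k .$$

Each $D_k$ is convex, $L$-smooth, nonnegative, and zero at $x^*$. The standard inequality for smooth convex functions [11, Theorem 2.1.5] gives

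$$\|\nabla D_k(x)\|^2\le2LD_k(x),\qquad D_k(x)+\langle\nabla D_k(x),x^*-x\rangle\le-\frac{\|\nabla D_k(x)\|^2}{2L}.\tag{7}$$

Let $\mathcal F_U$ be the $\sigma$-field that reveals the labels whose pass lies in $U$, and for the other cells only that they belong to $\mathcal R_U$. By induction on $\max U$, the pair $(u_U,z_U)$ is $\mathcal F_U$-measurable. We measure its error only on the cells that it has not used:

$$\operatorname{err}(U)=\mathbb E\Big[\sum_{C\in\mathcal R_U}D_C(u_U)+\lambda\|z_U-x^*\|^2\Big].$$

Fix a pass $g$ and a set $V\subseteq\{1,\dots,g-1\}$. Put $U=V\cup\{g\}$, and let $\Delta$ be the maximum of $\operatorname{err}(V)$ and of $\operatorname{err}(V\setminus\{i\})$ over $i\in V$. For $1\le t\le M+1$, define

$$\mathcal R^t=\mathcal R_V\setminus\bigcup_{s<t}\mathcal S_{g,s},\qquad \gamma_t=\frac1{\rho_0-(t-1)\nu},\qquad H_t=\gamma_t\sum_{C\in\mathcal R^t}D_C .$$

Each cell lies in $\mathcal R^t$ with probability $1/\gamma_t$. Since $P\eta=1/2$, we have $1\le\gamma_t\le2$.

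Let $\mathcal G_t$ be generated by $\mathcal F_V$ and the labels of steps $s<t$ of pass $g$. The points $x_t$, $u_{t-1}$, and $z_{t-1}$ are $\mathcal G_t$-measurable. Finally, let

$$A_t=\gamma_t\sum_{C\in\mathcal R^t}\sum_{k\in C}\alpha_k\|\nabla D_k(x_t)\|^2 .$$

**Lemma 2.** *For $1\le t\le M$,*

$$G_t=\nabla F(x^*)+\nabla H_t(x_t)+b_t+N_t,$$

*where $\mathbb E[N_t\mid\mathcal G_t]=0$ and*

$$\mathbb E\|N_t\|^2\le\frac{2a}\nu\big(\mathbb EA_t+4L\Delta\big),\qquad \mathbb E\|b_t\|^2\le4PaL\Delta .\tag{8}$$

*Proof.* Write $\bar d_k=\sum_{i\in V\cup\{0\}}\rho_i\nabla D_k(q_i)$. The $\rho_i$ sum to one, so the bracket in the definition of $G_t$ equals $\nabla D_{k(C)}(x_t)-\bar d_{k(C)}$.

Given $\mathcal G_t$, the cells of $\mathcal R^t$ have independent labels, equal to $(k,g,t)$ with probability $\gamma_t\nu\alpha_k/\alpha_C$. Put $N_t=G_t-\mathbb E[G_t\mid\mathcal G_t]$. The decomposition then holds with $b_t=\sum_{i\in V\cup\{0\}}b^i$, where

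$$b^i=\sum_{C\in\mathcal R_{V\setminus\{i\}}}\big(\mathbb 1_{C\in\mathcal S_i}-\eta\gamma_t\mathbb 1_{C\in\mathcal R^t}\big)\nabla D_C(q_i)\quad(i\in V),$$

$$b^0=\sum_{C\in\mathcal R_V}\big(1-\rho_0\gamma_t\mathbb 1_{C\in\mathcal R^t}\big)\nabla D_C(q_0).$$

*The noise.* By conditional independence and $\alpha_C\le a$,

$$\mathbb E\big[\|N_t\|^2\mid\mathcal G_t\big]\le\frac{\gamma_ta}\nu\sum_{C\in\mathcal R^t}\sum_{k\in C}\alpha_k\|\nabla D_k(x_t)-\bar d_k\|^2\le\frac{2a}\nu A_t+\frac{4a}\nu\sum_{C\in\mathcal R_V}\sum_{k\in C}\alpha_k\|\bar d_k\|^2 .$$

We have $\mathcal R_V\subseteq\mathcal R_{V\setminus\{i\}}$. Jensen's inequality and (7) thus bound the expectation of the last double sum by $2L\Delta$.

*The bias.* By Cauchy–Schwarz and (7), $\|\nabla D_C\|^2\le2aLD_C$.

For $i\in V$, condition on $\mathcal F_{V\setminus\{i\}}$. This fixes $q_i$, which is the purpose of cross-fitting. Put $h=1-(|V|-1)\eta\ge1/2$. The cells of $\mathcal R_{V\setminus\{i\}}$ are conditionally independent. Each lies in $\mathcal S_i$ with probability $\eta/h$ and in $\mathcal R^t$ with probability $1/(\gamma_th)$, and these two events are disjoint.

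The coefficients in $b^i$ are therefore independent and centered, with second moment $(\eta+\eta^2\gamma_t)/h\le4\eta$. Hence $\mathbb E\|b^i\|^2\le8\eta aL\Delta$.

For $b^0$, condition on $\mathcal F_V$. Its coefficients are independent and centered, with variance $\rho_0\gamma_t-1=(t-1)\nu\gamma_t\le2\eta$. So $b^0$ satisfies the same bound.

There are at most $P$ terms. Minkowski's inequality gives $\mathbb E\|b_t\|^2\le8P^2\eta aL\Delta=4PaL\Delta$. □

**Lemma 3.** *For every deterministic $y$,*

$$\mathbb E\|\texttt{SOLVE}(y)-p(y)\|^2\le2\kappa\,2^{-rP/2}\|y-p(y)\|^2 .$$

*Proof.* We first show that $\operatorname{err}(U)\le2^{-r}\Delta$.

Put $d_t=z_t-z_{t-1}$. Then

$$u_t-x_t=\beta d_t=(1-\beta)(u_{t-1}-x_t)+\beta(x^*-x_t)+\beta(z_t-x^*).$$

The function $H_t$ is convex and $2L$-smooth. Expanding it at $x_t$ and using (7),

$$H_t(u_t)\le(1-\beta)H_t(u_{t-1})-\frac{\beta A_t}{2L}+\beta\langle\nabla H_t(x_t),z_t-x^*\rangle+L\beta^2\|d_t\|^2 .\tag{9}$$

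The update of $z_t$ reads $G_t+\lambda(z_t-y)+(\lambda/\beta)d_t=0$. By Lemma 2,

$$\nabla H_t(x_t)=-b_t-N_t-\lambda(z_t-x^*)-(\lambda/\beta)d_t .$$

We substitute this in (9) and use the three relations

$$2\langle d_t,z_t-x^*\rangle=\|z_t-x^*\|^2-\|z_{t-1}-x^*\|^2+\|d_t\|^2,$$

$$-\beta\langle b_t,z_t-x^*\rangle\le\frac\beta{2\lambda}\|b_t\|^2+\frac{\beta\lambda}2\|z_t-x^*\|^2,$$

$$-\beta\,\mathbb E\langle N_t,z_t-x^*\rangle=-\beta\,\mathbb E\langle N_t,d_t\rangle\le\frac{\beta^2}\lambda\mathbb E\|N_t\|^2+\frac\lambda4\mathbb E\|d_t\|^2 .$$

By (3), $L\beta^2\le\lambda/4$, so the terms in $\|d_t\|^2$ have a nonpositive sum. Moreover $\beta/\nu=2P(r+5)$, which gives $4\beta aL\le\nu\lambda$. By (8), the terms in $\mathbb EA_t$ then also have a nonpositive sum. What remains is

$$\mathbb E\Big[H_t(u_t)+\tfrac{\lambda(1+\beta)}2\|z_t-x^*\|^2\Big]\le\mathbb E\Big[(1-\beta)H_t(u_{t-1})+\tfrac\lambda2\|z_{t-1}-x^*\|^2\Big]+\beta\zeta\Delta,\tag{10}$$

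where

$$\zeta=\frac{aL}\lambda\Big(2P+\frac{8\beta}\nu\Big)\le\frac{17}{2^{r+9}} .$$

The function $H_t$ changes with $t$. However, removing a cell only removes a nonnegative term, and $\gamma_{t+1}/\gamma_t=1+\nu\gamma_{t+1}$. Hence $H_{t+1}\le(1+2\nu)H_t$ pointwise. Define

$$\Phi_t=\mathbb E\Big[H_{t+1}(u_t)+\tfrac{\lambda(1+\beta)}2\|z_t-x^*\|^2\Big].$$

Since $1-\beta\le1/(1+\beta)$, inequality (10) gives

$$\Phi_t\le(1+2\nu)\Big(\frac{\Phi_{t-1}}{1+\beta}+\beta\zeta\Delta\Big).$$

We have $(1+2\nu)^M\le3$, $(1+\beta)^{-M}\le2^{-\beta M}=2^{-r-5}$, and $\Phi_0\le2\Delta$. Since $\mathcal R^{M+1}=\mathcal R_U$, we also have $\operatorname{err}(U)\le2\Phi_M$. Unrolling the recursion,

$$\operatorname{err}(U)\le12\,(2^{-r-5}+\zeta)\,\Delta\le2^{-r}\Delta .$$

The sets that define $\Delta$ have $|U|-1$ or $|U|-2$ elements. Induction on $|U|$ gives

$$\operatorname{err}(U)\le2^{-r\lceil|U|/2\rceil}\operatorname{err}(\emptyset).$$

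Finally, $\operatorname{err}(\emptyset)\le(L/2+\lambda)\|y-x^*\|^2\le2\kappa\lambda\|y-x^*\|^2$. Taking $U=\{1,\dots,P\}$ concludes the proof. □

*Proof of Theorem 1.* By (3) and $rP\le27\ell$,

$$\tau\sqrt{1+\lambda/\mu}=O\Big(\tau+\sqrt\kappa+\tau\sqrt{2^r\ell\,a\kappa}\Big).$$

If $\lambda>L$, the ARQ bound is therefore within (4). Assume now that $\lambda\le L$, so that $\theta\ge(2\kappa)^{-1/2}$. The algorithm uses $\tau+2JPM$ rounds, and $PM=O(\ell\tau)$. This gives (4). A message contains at most $2^{P-1}\le Z^{26/r}$ vectors. It remains to prove accuracy.

*A reference process.* Replace $\texttt{SOLVE}(y_j)$ by $p(y_j)$ in Algorithm 2. The resulting process is independent of the channel and of the labels.

Let $\bar F(y)=\min_xF(x)+\frac\lambda2\|x-y\|^2$ be the Moreau envelope. It is $\lambda$-smooth and $\lambda\theta^2$-strongly convex, it is minimized at $w^*$, and $\nabla\bar F(y)=\lambda(y-p(y))$. Define

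$$\Psi_j=\bar F(w_j)-\bar F(w^*)+\tfrac{\lambda\theta^2}2\|v_j-w^*\|^2 .$$

Without the Gaussian noise, one iteration is a step of Nesterov's method on $\bar F$. Writing $\phi=\nabla\bar F(y_j)$, it reads

$$w_{j+1}=y_j-\phi/\lambda,\qquad v_{j+1}=(1-\theta)v_j+\theta y_j-\phi/(\lambda\theta).$$

Smoothness gives $\bar F(w_{j+1})\le\bar F(y_j)-\|\phi\|^2/(2\lambda)$. Expanding $\|v_{j+1}-w^*\|^2$ and using $\theta(v_j-y_j)=y_j-w_j$, we obtain

$$\begin{aligned}\Psi_{j+1}\le{}&(1-\theta)\Big[\bar F(y_j)+\langle\phi,w_j-y_j\rangle+\tfrac{\lambda\theta^2}2\|v_j-w^*\|^2\Big]\\&+\theta\Big[\bar F(y_j)+\langle\phi,w^*-y_j\rangle+\tfrac{\lambda\theta^2}2\|y_j-w^*\|^2\Big]-\bar F(w^*)\le(1-\theta)\Psi_j .\end{aligned}$$

The noise is centered, and it adds at most $\lambda n\sigma_j^2/2$ in expectation to each of the two parts of $\Psi_{j+1}$. Since $\|w^*\|\le R\le\kappa\|w^*\|$, we have $\Psi_0\le\lambda R^2$. Induction gives $\mathbb E\Psi_j\le\lambda R^2(1-\theta/2)^j$, and so

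$$\max\big\{\mathbb E\|w_j-w^*\|^2,\ \mathbb E\|y_j-w^*\|^2\big\}\le2\theta^{-2}R^2(1-\theta/2)^j .\tag{11}$$

By Markov's inequality and the choice of $J$, the reference output fails to be $\varepsilon$-accurate with probability at most $\delta/2$.

*Coupling.* Condition on the labels of all $J$ calls. Labels of different calls may be arbitrarily dependent. While the truncated execution and the reference process agree, their next iterates are Gaussians of covariance $\sigma_j^2I$, with means $\texttt{SOLVE}(y_j)$ and $p(y_j)$. Their total variation distance is at most $\|\texttt{SOLVE}(y_j)-p(y_j)\|/(2\sigma_j)$.

Couple the two processes optimally at each step. The probability that they ever separate is at most

$$\sum_{j<J}\frac{\mathbb E\|\texttt{SOLVE}(y_j)-p(y_j)\|}{2\sigma_j},$$

where $y_j$ is the point of the *reference* process. This point is independent of the labels, so Lemma 3 applies conditionally on it. Also $\|y_j-p(y_j)\|=\|\nabla\bar F(y_j)\|/\lambda\le\|y_j-w^*\|$. By (11), the sum is at most

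$$J\sqrt{2\kappa n\,\theta^{-3}\,2^{-rP/2}} .$$

We have $Z\ge4$, $J\le10Z^{3/2}$, $\theta^{-3}\le3Z^{3/2}$, and $\kappa n/\delta^2\le Z^2$. Hence

$$\frac{8\kappa nJ^2}{\theta^3\delta^2}\le2400\,Z^{13/2}\le Z^{13}\le2^{rP/2},$$

and the sum is at most $\delta/2$. The truncated execution thus fails with probability at most $\delta$. □

### B. Proofs of Theorems 2 and 3

We strengthen the algorithm in two ways. First, the clients that are reachable in a round are served one after another, in an order that we choose. Second, each of them sees the entire transcript so far. Computations made during an outage can be postponed to the client's next successful exchange, so this model contains the original one.

The next lemma reduces arbitrary algorithms to subspace exploration. It uses the standard device of a random rotation; see, for example, [20], [21].

**Lemma 4.** *Let $f_k(x)=\frac12x^\top A_kx-b^\top x$ on $\mathbb R^m$ satisfy Assumption 1, and let $x^*$ minimize their average. Fix the sequence $k_1,\dots,k_N$ of served clients. Let $b\in E_0\subseteq\dots\subseteq E_N$ be subspaces with $A_{k_i}E_i\subseteq E_i$.*

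*Put $m'=16(Q+1)m$, and let $O$ be a uniformly random orthogonal map of $\mathbb R^m\otimes\mathbb R^{m'}$. Consider the instance with Hessians $O(A_k\otimes I)O^\top$ and linear term $O(b\otimes e_1)$. Its minimizer satisfies $\|w^*\|=\|x^*\|$. With probability at least $7/8$, the algorithm's output satisfies*

$$\|\hat w-w^*\|^2\ge\tfrac12\operatorname{dist}^2(x^*,E_N).$$

*Proof.* The minimizer is $w^*=O(x^*\otimes e_1)$. Give the linear term to the algorithm. Each evaluation is then determined by one product with a Hessian. Treat the output as query $Q+1$.

Let $\mathcal Z$ be the span of the linear term and of all queries and products so far. Condition on the transcript and on the restriction of $O^\top$ to $\mathcal Z$. Each step reveals only the image under $O^\top$ or $O$ of a vector that is already determined. So $O^\top$ remains a uniformly random isometry from $\mathcal Z^\perp$ onto $(O^\top\mathcal Z)^\perp$.

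The preimage of the new direction of query $j$ is thus uniform on the unit sphere of $(O^\top\mathcal Z)^\perp$. We can generate it by projecting and normalizing a fresh standard Gaussian $m\times m'$ matrix $\Gamma_j$. The preimage of the query then lies in $O^\top\mathcal Z+\mathbb R\Gamma_j$.

Let $\mathcal W\subseteq\mathbb R^{m'}$ be the span of the rows of $\Gamma_1,\dots,\Gamma_{Q+1}$. By induction, while $k_i$ is served,

$$O^\top\mathcal Z\subseteq E_i\otimes e_1+\mathbb R^m\otimes\mathcal W,$$

because the right side contains every $\Gamma_j$ and is invariant under $A_{k_i}\otimes I$. In particular, $O^\top\hat w\in E_N\otimes e_1+\mathbb R^m\otimes\mathcal W$.

Let $\Pi$ be the projector onto $\mathcal W^\perp$. Applying $I\otimes\Pi$ gives

$$\|\hat w-w^*\|\ge\operatorname{dist}(x^*,E_N)\,\|\Pi e_1\| .$$

The subspace $\mathcal W$ is uniformly distributed of dimension $m'/16$, so $\mathbb E[1-\|\Pi e_1\|^2]=1/16$. Markov's inequality concludes the proof. □

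*The chain.* On coordinates $x_0,\dots,x_D$, let

$$f_k(x)=\frac\mu2\|x\|^2-x_0+\frac{L-\mu}4\sum_{i=1}^Do_{ik}(x_i-x_{i-1})^2,\qquad o_{ik}\in[0,1].$$

Client $k$ *owns link $i$* if $o_{ik}>0$. No client will own both an odd and an even link, so Assumption 1 holds. We choose $\frac1K\sum_ko_{ik}=s$ for every $i$.

The optimality conditions give $x_i^*\propto\cosh((D+\frac12-i)\omega)$, where

$$2(\cosh\omega-1)=\frac2{s(\kappa-1)} .$$

Moreover $x_0^*\ge1/L$ and $\|x^*\|\le1/\mu$. Therefore

$$x_D^*\ge\frac{e^{-\omega D}}L,\qquad \omega\le\min\Big\{\frac2{\sqrt{s\kappa}},\ \ln\Big(2+\frac2s\Big)\Big\},\qquad \omega=\Omega(\kappa^{-1/2}).\tag{12}$$

Define a *frontier* that starts at $0$ and moves from $i$ to $i+1$ whenever an owner of link $i+1$ is served. The spans of the coordinates up to the frontier satisfy the hypothesis of Lemma 4.

Take $D=\lfloor\ln(1/\varepsilon)/(4\omega)\rfloor$. If the frontier does not reach $D$, then with probability at least $7/8$,

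$$\frac{\|\hat w-w^*\|^2}{\|w^*\|^2}\ge\frac{e^{-2\omega D}}{2\kappa^2}\ge\frac{\sqrt\varepsilon}{2\kappa^2}>\varepsilon,\tag{13}$$

provided that $c_2$ is large enough. The dimension is $16(Q+1)(D+1)^2=O(Q\kappa\ln^2(1/\varepsilon))$.

*Proof of Theorem 2.* Split the clients into halves $\mathcal K_1$ and $\mathcal K_2$, and in each round serve $\mathcal K_1$ first. Odd links are owned within $\mathcal K_1$ and even links within $\mathcal K_2$. The frontier thus advances by at most two per round.

First let every client own all links of its parity, so that $s=1/2$. By (13), a successful algorithm needs $T\ge D/2=\Omega(\sqrt\kappa\ln(1/\varepsilon))$.

Next give each link a single owner, drawn independently and uniformly from the appropriate half. Now $s=1/K$. Divide time into windows of $\tau_0$ rounds. Call a window *good* if at least $\pi K/4$ clients of $\mathcal K_1$ lose all of its rounds. By independence across clients and the Chernoff bound, a window is bad with probability at most $e^{-\pi K/16}\le1/(2\tau_0)$.

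Condition on the loss pattern, and suppose that a good window starts with frontier $i$. The motion of the frontier so far has revealed nothing about the owners of links beyond $i+1$. Each odd link among them has an owner that is unreachable throughout the window with probability at least $\pi/2$, independently. The frontier cannot cross the first such link, so its expected advance is at most $4/\pi$. In a bad window it advances by at most $2\tau_0$.

By linearity of expectation, the expected final frontier is at most $5\lceil T/\tau_0\rceil/\pi$. This step uses no independence between windows.

If $\lceil T/\tau_0\rceil\le\pi D/10$, the frontier stays below $D$ with probability at least $1/2$. By (13), the algorithm then fails with probability at least $7/16$ on average over the owners and the rotation. Hence it fails with at least this probability on some fixed instance.

For $c_2$ large enough, $\pi D\ge20$. A successful algorithm therefore needs $T=\Omega(\pi\tau_0\ln(1/\varepsilon)/\omega)$. By (12), $1/\omega=\Omega(\sqrt{\kappa/K}+1/\ln K)$.

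We use whichever of the two constructions gives the larger bound, and obtain (6). □

*Proof of Theorem 3.* Take one chain, on its own coordinates, for every set $S\subseteq\mathcal K$ with $K/4\le|S|\le3K/4$, and add the resulting functions. In the chain of $S$, the members of $S$ own the odd links with $o_{ik}=K/(4|S|)$. The other clients own the even links with $o_{ik}=K/(4(K-|S|))$. Thus $s=1/4$ in every chain, and $\|x^*\|^2\le2^K/\mu^2$.

Let $S$ be the set of clients whose phase lies in the first half of the period. By Hoeffding's inequality, $S$ indexes one of the chains with probability at least $1-2e^{-K/8}\ge0.9$. In that chain, the frontier advances at most once per half period.

Apply Lemma 4 with subspaces that contain all the other chains, together with the coordinates of this chain up to its frontier. If $\lceil2T/\tau\rceil<D$, then with probability at least $0.9\cdot7/8$,

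$$\frac{\|\hat w-w^*\|^2}{\|w^*\|^2}\ge\frac{\sqrt\varepsilon}{2^{K+1}\kappa^2}>\varepsilon .$$

A successful algorithm therefore needs $T=\Omega(\tau D)=\Omega(\tau\sqrt\kappa\ln(1/\varepsilon))$. Since $m\le2^K(D+1)$, the dimension is as stated. □
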